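# A Sharp Network Condition for the Distributed Accelerated Gradient Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The distributed accelerated gradient (DAG) method is known to have $o(1/k^2)$ objective error and convergent iterates when its doubly stochastic weight matrices $W(k)$ approach the exact averaging matrix $J$ geometrically. We determine how much of this requirement is needed, for smooth convex costs and momentum parameter $\alpha>3$. Given regularly varying bounds $\|W(k)-J\|\le\epsilon(k)\to0$ and $\|W(k+1)-W(k)\|\le\delta(k)$, the guarantees hold for all problems and all networks within these bounds if and only if $\sum_k\min\{k^2\epsilon(k)^2,k^3\delta(k)^2\}<\infty$. A slowly changing network may therefore average less accurately than inexact-oracle analyses require. When $W(k)$ consists of about $c\log k/\log(1/\gamma)$ gossip rounds with contraction factor $\gamma$, the exact requirement is $c>1$ for a fixed symmetric gossip matrix and $c>3/2$ for arbitrarily varying ones.

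## 1. Introduction

We study the problem

$$\min_{x\in\mathbb R^n}\ \mathcal F(x)=\sum_{i=1}^m f_i(x),\tag{1}$$

where the smooth convex cost $f_i$ is known only to agent $i$. In the DAG method of Sharma, Narayanan and Balamurugan [13], each agent takes a gradient step, averages with weights $W(k)$, and extrapolates. For $\alpha>3$, they obtain four guarantees: $o(1/k^2)$ objective error at the network average, the same error at each agent, steps of length $o(1/k)$, and convergence of the iterates. Their hypothesis is that $W(k)$ tends geometrically to the averaging matrix of the complete graph.

How fast must the network become complete? The answer depends on how steadily it gets there. A constant disagreement between agents only translates their costs, and the translated problem is again smooth and convex. A changing disagreement can resonate with the momentum.

**Contributions:** All results concern smooth convex costs, doubly stochastic weights, $\alpha>3$ and step size at most $1/L$.

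- We prove the four guarantees when $W(k)-J$ is the sum of a small part and a slowly varying part (Theorem 3). Gradients need not be bounded.
- We construct one problem, with four agents in $\mathbb R^6$, and one network with $\|W(k)-J\|\le k^{-3/2}$ and $\|W(k+1)-W(k)\|\le k^{-2}$, on which all four guarantees fail (Theorem 4).
- We obtain a necessary and sufficient condition for classes of networks defined by regularly varying bounds (Corollary 5). For $\epsilon(k)=k^{-p}$ with $p>0$ and $\delta(k)=k^{-r}$, it reads: $p>3/2$ or $r>2$.
- We find the exact leading constant in the number of gossip rounds that DAG needs (Corollary 6).

**Paper organization:** Section 2 gives the assumptions and compares them with earlier work. Section 3 recalls the algorithm. Section 4 proves sufficiency, and Section 5 proves sharpness.

**Notations:** We write $J=\frac1m\mathbf 1\mathbf 1^\top$ and $I_j=\{2^j,\dots,2^{j+1}-1\}$. Vector norms are Euclidean and matrix norms are spectral. A bold matrix denotes the Kronecker product with the $n\times n$ identity. The symbol $\asymp$ means equality up to constant factors for large arguments. Auxiliary symbols are local to their section.

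## 2. Model and Assumptions

Communication is synchronous. The matrix $W(k)$ may represent one round or a product of several rounds. We use the following assumptions.

1. The solution set $X^\star$ of (1) is non-empty. The optimal value is $\mathcal F^\star$.
2. Each $f_i$ is convex and has an $L$-Lipschitz gradient.
3. Each $W(k)$ is doubly stochastic.
4. There is a decomposition $W(k)-J=A_k+B_k$ with $B_k\to0$ and

$$\sum_{k\ge1}k^2\|A_k\|^2<\infty,\qquad \sum_{j\ge0}V_j^2<\infty,\quad\text{where } V_j=2^j\sum_{k\in I_j}\|B_{k+1}-B_k\|.\tag{2}$$

Assumption 4 replaces the geometric decay of [13]. Earlier analyses of such schemes measure the size of the consensus error. Chen and Ozdaglar [4] use $k$ gossip rounds at iteration $k$. Treating the error as an additive perturbation, as in [1, 12], calls for $\sum_k k\|W(k)-J\|<\infty$.

The closest work is by Jakovetić, Xavier and Moura [7]. They view disagreement as an inexact oracle in the sense of [5], with error quadratic in the disagreement. For bounded gradients, their Lemmas 2 and 3 lead to an $O(1/k^2)$ rate under $\sum_k k^2\|W(k)-J\|^2<\infty$, which is the case $B_k=0$ of (2). Their method D-NC uses about $4\log k/\log(1/\gamma)$ rounds per iteration, and the penalty method of [8] also uses logarithmically many. The term $B_k$ takes us beyond this size condition: it allows $\|W(k)-J\|$ to be of order $k^{-p}$ for any $p>1$. Error accumulation is unavoidable for general inexact oracles [5], but that lower bound does not produce a network that causes it on a fixed problem.

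Two other lines of work address different questions. Gradient tracking attains $O(1/k^2)$ with a constant number of rounds by changing the algorithm [9]. Slowly varying networks are studied in [6, 10] in connection with accelerating consensus itself.

## 3. Distributed Accelerated Gradient (DAG) algorithm

Algorithm 1 is the method of [13], unchanged. Throughout, we fix $\alpha>3$, $L>0$ and $0<s\le1/L$, and put $\beta_k=\frac{k-1}{k+\alpha-1}$.

> **Algorithm 1: DAG at agent $i$**
>
> Set $v_0^i=y_0^i=0$. For $k=1,2,\dots$:
>
> $x_k^i=y_{k-1}^i-s\nabla f_i(y_{k-1}^i)$
>
> $v_k^i=\sum_jW_{ij}(k)x_k^j$
>
> $y_k^i=v_k^i+\beta_k(v_k^i-v_{k-1}^i)$

We denote the network averages by $\bar v_k$ and $\bar y_k$.

## 4. Convergence analysis

We use a Lyapunov function of the type in [1, 3], but evaluate the costs at a moving point that predicts the disagreement. The local variables are stacked into vectors $v_k,y_k\in\mathbb R^{mn}$, and $x\in\mathbb R^n$ is identified with $\mathbf1\otimes x$.

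Fix $x^\star\in X^\star$ and put $g^i=\nabla f_i(x^\star)$, so that the stacked vector $g$ satisfies $\mathbf Jg=0$. Define

$$\Phi(x^1,\dots,x^m)=\sum_i\big[f_i(x^i)-f_i(x^\star)-\langle g^i,x^i-x^\star\rangle\big].$$

This function is convex, $L$-smooth and nonnegative, so $\|\nabla\Phi\|^2\le2L\Phi$. On consensus vectors it equals $\mathcal F-\mathcal F^\star$. In particular, $\Phi$ and $\nabla\Phi$ vanish on $X^\star$.

Write $v_k=\bar v_k+u_k$ and $y_k=\bar y_k+d_k$. Algorithm 1 gives

$$\bar v_{k+1}=\bar y_k-s\mathbf J\nabla\Phi(y_k),\qquad u_{k+1}=(\mathbf W(k+1)-\mathbf J)\big(d_k-s\nabla\Phi(y_k)-sg\big).\tag{3}$$

Multiplying $A_k$ and $B_k$ on both sides by $I-J$ preserves Assumption 4, so we may assume $JB_k=0$. The predicted disagreement is

$$b_k=-s\mathbf B_kg,$$

which is orthogonal to all consensus vectors.

For $k\in I_j$ we have $k\|B_k\|\le2\sum_{l\ge j}2^{j-l}V_l$. The right side is square summable in $j$ by Young's convolution inequality. Together with (2), this gives

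$$k\|W(k)-J\|\to0,\qquad k\|b_k\|\to0,\qquad \sum_k\big(k\|b_k\|^2+k^2\|b_{k+1}-b_k\|^2\big)<\infty.\tag{4}$$

For an arbitrary $\tilde x\in X^\star$, set

$$\psi_k=\Phi(\bar v_k+b_k),\qquad \kappa_k=\tfrac1{2s}\|\bar v_k-\bar v_{k-1}\|^2,\qquad h_k=\tfrac1{2s}\|\bar v_k-\tilde x\|^2,$$

$$H_k=\psi_k+\kappa_k,\qquad e_k=\|d_k-b_k\|,\qquad \ell_k=\tfrac L2e_k^2+\sqrt{2L\psi_{k+1}}\,\|b_{k+1}-b_k\|.$$

**Lemma 1** *Under Assumptions 1–4, for all $k\ge1$,*

$$\psi_{k+1}+\kappa_{k+1}\le\psi_k+\beta_k^2\kappa_k+\ell_k,\tag{5}$$

$$\psi_{k+1}+h_{k+1}-h_k\le\beta_k(h_k-h_{k-1})+2\beta_k\kappa_k+\ell_k+\tfrac L2\|b_k\|^2.\tag{6}$$

**Proof.** Let $p$ be a consensus vector. By orthogonality,

$$\|\bar v_{k+1}+b_k-y_k\|^2=\|\bar v_{k+1}-\bar y_k\|^2+e_k^2.$$

The descent lemma and convexity, both at $y_k$, therefore give

$$\Phi(\bar v_{k+1}+b_k)\le\Phi(p+b_k)+\langle\mathbf J\nabla\Phi(y_k),\bar v_{k+1}-p\rangle+\tfrac1{2s}\|\bar v_{k+1}-\bar y_k\|^2+\tfrac L2e_k^2 .$$

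Convexity at $\bar v_{k+1}+b_{k+1}$ gives $\psi_{k+1}\le\Phi(\bar v_{k+1}+b_k)+\sqrt{2L\psi_{k+1}}\|b_{k+1}-b_k\|$. Using (3), we obtain

$$\psi_{k+1}\le\Phi(p+b_k)+\tfrac1{2s}\big(\|\bar y_k-p\|^2-\|\bar v_{k+1}-p\|^2\big)+\ell_k.$$

The choice $p=\bar v_k$ yields (5). For (6), take $p=\tilde x$ and use $\Phi(\tilde x+b_k)\le\frac L2\|b_k\|^2$ together with

$$\tfrac1{2s}\|\bar y_k-\tilde x\|^2=h_k+\beta_k(h_k-h_{k-1})+\beta_k(1+\beta_k)\kappa_k.\qquad\blacksquare$$

**Lemma 2** *Under Assumptions 1–4, $H_k=o(1/k^2)$ and*

$$\sum_k\big(kH_k+k^2\ell_k+k^2\|u_k-b_k\|^2\big)<\infty.$$

**Proof.** Let $M_j=\max\{H_k:2^j\le k\le2^{j+1}\}$. For $N=2^{j_0+1}-1$, put

$$S_N=\sum_{k\le N}kH_k,\qquad D_N=\sum_{k\le N}k^2e_k^2,\qquad T_N=\sum_{j\le j_0}4^jM_j.$$

Constants $C$ are independent of $N$ and absorb finitely many initial terms. By Cauchy–Schwarz and (2),

$$\sum_{k\le N}k^2\ell_k\le CD_N+C\sum_{j\le j_0}2^j\sqrt{M_j}\,V_j\le C\big(D_N+\sqrt{T_N}\big).\tag{7}$$

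*Step 1: dissipation.* Fix $\mu\in(2,\alpha-1)$, let $\tau_k=k+\alpha-1$, and define

$$\mathcal E_k=\tau_k^2\psi_k+\tau_{k-1}^2\kappa_k+\mu\big[(k-1)(h_k-h_{k-1})+(\alpha-1)h_k\big].$$

This energy is nonnegative, because it equals

$$\tau_k^2\psi_k+\tfrac1{2s}\big\|(k-1)(\bar v_k-\bar v_{k-1})+\mu(\bar v_k-\tilde x)\big\|^2+\mu(\alpha-1-\mu)h_k+\big(\tau_{k-1}^2-(k-1)^2-\mu(k-1)\big)\kappa_k.$$

Adding $\tau_k^2$ times (5) to $\mu\tau_k$ times (6) gives

$$\mathcal E_{k+1}-\mathcal E_k+\big((\mu-2)\tau_k-1\big)\psi_{k+1}+2(\alpha-1-\mu)(k-1)\kappa_k\le C\big(k^2\ell_k+k\|b_k\|^2\big).$$

Summing and using (4) and (7), we get

$$S_N\le C\big(1+D_N+\sqrt{T_N}\big).\tag{8}$$

*Step 2: block maxima.* Let $l\in I_{j-1}$ and $M'=\max\{H_k:l\le k\le2^{j+1}\}$. By (5),

$$M'\le H_l+\tfrac L2\sum e_k^2+\sqrt{2LM'}\sum\|b_{k+1}-b_k\|,$$

with sums over $I_{j-1}\cup I_j$. Hence

$$M_j\le M'\le2H_l+L\sum e_k^2+C4^{-j}(V_{j-1}^2+V_j^2).$$

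Average over $l$, multiply by $4^j$, and sum over $j$. This gives

$$T_N\le C(1+S_N+D_N).\tag{9}$$

*Step 3: the prediction error.* By (3),

$$u_{k+1}-b_{k+1}=-s\mathbf A_{k+1}g+(\mathbf W(k+1)-\mathbf J)\big(d_k-s\nabla\Phi(y_k)\big).$$

We have $\|d_k\|\le e_k+\|b_k\|$. Comparing $y_k$ with $\bar v_k+b_k$ also gives $\|\nabla\Phi(y_k)\|\le C(\sqrt{H_k}+e_k)$. Therefore (2) and (4) imply

$$\sum_{k\le N}k^2\|u_k-b_k\|^2\le C+C\sum_{k\le N}(e_k^2+H_k).\tag{10}$$

Moreover,

$$d_k-b_k=(1+\beta_k)(u_k-b_k)-\beta_k(u_{k-1}-b_{k-1})+\beta_k(b_k-b_{k-1}).$$

So $D_N$ obeys the bound in (10), with a larger $C$. Given $\eta>0$, for large $k$ we have $Ce_k^2\le\frac12k^2e_k^2$ and $CH_k\le\frac\eta2kH_k$. Thus

$$D_N\le C_\eta+\eta S_N.\tag{11}$$

For small $\eta$, inequalities (8), (9) and (11) give $S_N\le C(1+\sqrt{S_N})$. Hence $S_N$, $D_N$ and $T_N$ are bounded. Boundedness of $T_N$ gives $4^jM_j\to0$, and the remaining claims follow from (7) and (10). $\blacksquare$

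**Theorem 3** *Under Assumptions 1–4, with $\alpha>3$ and $0<s\le1/L$, Algorithm 1 satisfies:*

1. $\mathcal F(\bar v_k)-\mathcal F^\star=o(1/k^2)$;
2. $\mathcal F(v_k^i)-\mathcal F^\star=o(1/k^2)$ *for every $i$;*
3. $\|v_{k+1}^i-v_k^i\|=o(1/k)$ *for every $i$;*
4. *the sequences $(v_k^i)_k$ converge to a common point of $X^\star$.*

**Proof.** Lemma 2 and (4) give $\|u_k\|=o(1/k)$. So the consensus vectors $\bar v_k$ and $\mathbf1\otimes v_k^i$ lie within $o(1/k)$ of $\bar v_k+b_k$. Since $\Phi(p+q)\le2\Phi(p)+L\|q\|^2$ and $\psi_k=o(1/k^2)$, conclusions 1 and 2 follow. Conclusion 3 follows from $\kappa_k=o(1/k^2)$ and $\|u_k\|=o(1/k)$.

For conclusion 4 we argue as in [1, 3]. Put $\omega_k=\max\{h_k-h_{k-1},0\}$. Multiplying (6) by $\tau_k$ gives

$$(\alpha-1)\omega_{k+1}\le(k-1)\omega_k-k\omega_{k+1}+Ck\big(\kappa_k+\ell_k+\|b_k\|^2\big).$$

The last term is summable, so $\sum\omega_k<\infty$ and $h_k$ converges for every $\tilde x\in X^\star$. Thus $(\bar v_k)$ is bounded, and its cluster points lie in $X^\star$ by conclusion 1. Taking a cluster point as $\tilde x$ gives $h_k\to0$. Finally, $u_k\to0$. $\blacksquare$

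## 5. Sharpness

A positive measurable function $u$ is *regularly varying* of index $\iota$ if $u(\theta t)/u(t)\to\theta^\iota$ as $t\to\infty$, for every $\theta>0$. It is *slowly varying* if $\iota=0$. We use two standard facts [2, Theorems 1.5.2 and 1.8.2]:

- The convergence is uniform for $\theta$ in compact subsets of $(0,\infty)$.
- Every slowly varying function is asymptotic to a smooth function $\lambda$ with $t^j\lambda^{(j)}(t)/\lambda(t)\to0$ for all $j\ge1$.

**Theorem 4** *Let $\lambda:[1,\infty)\to(0,\infty)$ be bounded and slowly varying, with $\sum_k\lambda(k)^2/k=\infty$. There are four costs on $\mathbb R^6$ satisfying Assumptions 1–2, with bounded gradients and compact $X^\star$, and symmetric doubly stochastic matrices with positive entries, such that*

$$\|W(k)-J\|\le\lambda(k)k^{-3/2},\qquad\|W(k+1)-W(k)\|\le\lambda(k)k^{-2}\qquad(k\ge1),$$

*and no sequence $(v_k^i)_k$ converges. Moreover, for some $C>0$, all $i$ and all large $k$,*

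$$\mathcal F(v_k^i)-\mathcal F^\star\ge\mathcal F(\bar v_k)-\mathcal F^\star\ge\frac{\lambda(k)^2}{Ck^2},\qquad \|v_{k+1}^i-v_k^i\|\ge\frac{\lambda(k)}{Ck}.$$

*In particular, for constant $\lambda$ all four conclusions of Theorem 3 fail.*

The network will sustain a spiral of angular frequency about $k^{-1/2}$ around the solution set. The spiral in turn pushes a third coordinate back and forth along that set. Spiraling trajectories of the unperturbed Nesterov flow are used for a different purpose in [11].

**Proof.** Rescaling the costs, we may assume $s=1$. Step 5 absorbs constant factors, so we may also replace $\lambda$ by its smooth version.

For a weight $\mathsf m(t)$ that is a product of powers of $\lambda(t)$ and $t$, let $S(\mathsf m)$ be the class of smooth functions whose $j$-th derivative is $O(\mathsf m(t)t^{-j})$ for every $j\ge0$. Products multiply weights, differentiation divides the weight by $t$, and bounded shifts of $t$ preserve the class. Powers of a positive element comparable to its weight lie in the corresponding class. Taylor remainders obey the same rules, being integrals of derivatives. In formulas, $S(\mathsf m)$ stands for an element of the class.

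*Step 1: a convex function.* The function $R(t)=\lambda(t)t^{-1/2}$ eventually decreases to zero. For small $\varrho\ge0$, define $P$ by

$$P(R(t))=\lambda(t)/t,\qquad P(0)=0.$$

For $\lambda\equiv1$, this is $P(\varrho)=\varrho^2$. Along $\varrho=R(t)$, the operator $\varrho\partial_\varrho$ equals $t\partial_t$ times an element of $S(1)$ tending to $-2$. Consequently, as $\varrho\to0$,

$$P/\varrho\to0,\qquad\varrho P'/P\to2,\qquad\varrho^2P''/P\to2,\qquad(\varrho\partial_\varrho)^jP=O(P).\tag{12}$$

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. The variables are $w=(a,z)\in\mathbb R^3$ and $\xi\in\mathbb R^3$. Write $\varrho=|a|$ and $\nu=(|w|^2+|w+\xi|^2)^{1/2}$. Let $\chi$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. With $P=P(\varrho)$, set

$$U(w)=P^2\big(1+z^2+zq(\varrho)\big),\qquad T(w)=P\cdot(a/\varrho,z),$$

$$f_0(w,\xi)=U(w)+|\xi|^2+\eta\,\chi(|\xi|/P)\langle\xi,T(w)\rangle,$$

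and $f_0=|\xi|^2$ when $a=0$. The constant $\eta>0$ is small. The smooth function $q$, chosen in Step 2, will satisfy

$$|q|+|\varrho q'|+|\varrho^2q''|\le\eta.\tag{13}$$

For $a\ne0$, compare Hessians with the quadratic form

$$\mathcal Q=P^2\big(|\dot a|^2/\varrho^2+\dot z^2\big)+|\dot\xi|^2.$$

By (12), the radial and angular Hessian eigenvalues of $P^2$ are $(12+o(1))P^2/\varrho^2$ and $(4+o(1))P^2/\varrho^2$. So for small $\varrho$, the Hessian of $P^2(1+z^2)+|\xi|^2$ lies between $(2-O(|z|))\mathcal Q$ and $C\mathcal Q$.

The other two terms of $f_0$ have size $O(\eta P^2)$, since $|\xi|\le2P$ on the support of the cutoff. Each derivative in $a$, $\xi$ or $z$ costs a factor $O(1/\varrho)$, $O(1/P)$ or $O(1)$, respectively. Their Hessians are therefore bounded in absolute value by $C\eta\mathcal Q$.

We can thus fix small $\eta,r_0>0$ such that $\mathcal Q\le\nabla^2f_0\le C\mathcal Q$ on $\{\nu\le2r_0,\ a\ne0\}$, for every $q$ obeying (13) on $(0,2r_0]$. The gradient of $f_0-|\xi|^2$ is $O(P^2/\varrho+P)$, so $f_0$ is $C^1$ across $\{a=0\}$.

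Let $\Theta$ be smooth and convex, zero on $[0,r_0/2]$, affine on $[3r_0,\infty)$, and with $\Theta''>0$ in between. Define, on all of $\mathbb R^6$,

$$f=c_0\big[\chi(\nu/r_0)f_0+M\Theta(\nu)\big].$$

The Hessian of $\Theta(\nu)$ is uniformly positive definite on $r_0\le\nu\le2r_0$. Choosing $M$ large and then $c_0$ small, both independently of $q$, gives $0\preceq\nabla^2f\preceq LI$ off $\{a=0\}$. That subspace has codimension two, so segments avoiding it are dense. Hence $f$ is convex and $L$-smooth. It is also coercive, has bounded gradient, and attains its minimum $0$ at the origin.

*Step 2: the target trajectory.* Let $\Lambda'(t)=\lambda(t)^2/t$, so that $\Lambda\to\infty$ and $\Lambda'\to0$. Put $Z(t)=\zeta\sin\Lambda(t)$, and define $q$ by

$$q(R(t))=-2Z-\frac{t^2}{c_0\lambda^2}\Big(Z''+\frac\alpha tZ'\Big).$$

Since $Z'\in S(\lambda^2/t)$, the right side is $\zeta$ times a fixed element of $S(1)$. All derivatives $(\varrho\partial_\varrho)^jq$ are therefore bounded, and (13) holds for a small $\zeta\in(0,r_0/4]$.

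Regard $U$ as a function of $(\varrho,z)$ and define $\omega(t)>0$ by the second identity below. The first holds by the choice of $q$:

$$c_0\,\partial_zU(R,Z)=-Z''-\frac\alpha tZ',\qquad c_0\,\frac{\partial_\varrho U(R,Z)}R=\omega^2.\tag{14}$$

Since $P(R)^2/R^2=1/t$, (12) and (13) show that $\omega\in S(t^{-1/2})$ and $\omega\asymp t^{-1/2}$. With $\varphi'=\omega$, the target is

$$w(t)=(a(t),Z(t)),\qquad a(t)=R(t)e^{\mathrm i\varphi(t)}.$$

*Step 3: a small disagreement sustains the target.* Put

$$\hat w=(\hat a,\hat z)=w(t)+\beta_t\big(w(t)-w(t-1)\big),\qquad\hat\varrho=|\hat a|.$$

Let $\Gamma=a'/a=\mathrm i\omega+R'/R$. Then $\Gamma'$ and $\Gamma^2+\omega^2$ lie in $S(t^{-3/2})$, so

$$a(t\pm1)/a(t)=1\pm\Gamma-\omega^2/2+S(t^{-3/2}).$$

Using $1-\beta_t=\alpha/t+S(t^{-2})$, we obtain

$$\hat a-a(t+1)=a\big(\omega^2+S(t^{-3/2})\big),\qquad \hat z-Z(t+1)=-Z''-\tfrac\alpha tZ'+S(\lambda^2t^{-3}).$$

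Also $\hat a/a-1$, $\hat\varrho/R-1$ and $\hat z-Z$ lie in $S(t^{-1/2})$. By (12) and the bounds on $q$, replacing $(R,Z)$ with $(\hat\varrho,\hat z)$ changes $\partial_\varrho U/\varrho$ by $S(t^{-3/2})$ and $\partial_zU$ by $S(\lambda^2t^{-5/2})$. Now (14) gives

$$\hat w-w(t+1)-c_0\nabla U(\hat w)=\big(e^{\mathrm i\varphi}S(\lambda t^{-2}),\ S(\lambda^2t^{-5/2})\big).\tag{15}$$

Write $d=\big((d_r+\mathrm id_\perp)\hat a/\hat\varrho,\ d_3\big)$. The radial, angular and $z$ components of $\nabla_w\langle d,T(w)\rangle$ at $\hat w$ are

$$P'(\hat\varrho)(d_r+\hat zd_3),\qquad \frac{P(\hat\varrho)}{\hat\varrho}\,d_\perp,\qquad P(\hat\varrho)\,d_3.$$

Here $1/P'(\hat\varrho)$ and $\hat\varrho/P(\hat\varrho)$ lie in $S(t^{1/2})$, and $1/P(\hat\varrho)\in S(t/\lambda)$. So we can solve for $d_3,d_\perp,d_r\in S(\lambda t^{-3/2})$ such that $c_0\eta$ times this gradient equals (15). The frame $\hat a/\hat\varrho$ rotates at speed $O(t^{-1/2})$, and hence

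$$|d(t)|=O(\lambda t^{-3/2}),\qquad|d'(t)|=O(\lambda t^{-2}).\tag{16}$$

For large $t$ we have $|d|<P(\hat\varrho)$ and $\nu(\hat w,d)<r_0/2$. Both cutoffs then equal $1$ and $\Theta$ vanishes, so the following identity is exact:

$$w(t+1)=\hat w-\nabla_wf(\hat w,d(t)).\tag{17}$$

*Step 4: reaching the target.* We claim that for all sufficiently small $w,e\in\mathbb R^3$, there is $\xi$ with $\nabla_wf(w,\xi)=e$. Take $\xi=\ell\mathbf n-2w$, where $\mathbf n$ is a unit vector and $r_0/4\le\ell\le3r_0/4$. Then $\nu=\ell+O(|w|)<r_0$ and $|\xi|>2P$, so

$$\nabla_wf(w,\xi)=c_0\nabla U(w)+c_0M\Theta'(\nu)(\ell/\nu)\,\mathbf n.$$

The coefficient of $\mathbf n$ is continuous in $\ell$. It vanishes at $\ell=r_0/4$ and exceeds a fixed positive constant at $\ell=3r_0/4$. Choosing $\mathbf n$ along $e-c_0\nabla U(w)$ proves the claim.

Now consider the recursion

$$w_{k+1}=\hat w_k-\nabla_wf(\hat w_k,d_k),\qquad\hat w_k=w_k+\beta_k(w_k-w_{k-1}),\qquad w_0=\hat w_0=0.\tag{18}$$

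Since $\Lambda\to\infty$ and $\Lambda'\to0$, there are arbitrarily large integers $K$ with $w(K)$ and $w(K+1)$ arbitrarily small. Fix such a $K$ and set $d_k=0$ for $k\le K-2$, so that $w_k=0$ for $k\le K-1$. Use the claim to choose $d_{K-1}$ and $d_K$ with $w_K=w(K)$ and $w_{K+1}=w(K+1)$. Set $d_k=d(k)$ for $k>K$. By (17), $w_k=w(k)$ for all $k\ge K$.

*Step 5: the agents and the network.* Index the four agents by the vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1\sigma_2\sigma_3=1$. Write $\sigma\xi$ for the coordinatewise product. For a large constant $G$, define

$$f_\sigma(w,\xi)=f(w,\sigma\xi)-G\langle\sigma,\xi\rangle,\qquad W_{\sigma\tau}(k)=\frac14\Big(1+\sum_{l=1}^3\theta_{k,l}\sigma_l\tau_l\Big).$$

The linear terms cancel in $\mathcal F$, so $\mathcal F^\star=0$ and $X^\star$ is compact. The three vectors $(\sigma_l)_\sigma$ are orthogonal to each other and to $\mathbf1$. They are eigenvectors of $W(k)$ with eigenvalues $\theta_{k,l}$.

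Define $u_0=0$ and $u_k=(d_k+\beta_ku_{k-1})/(1+\beta_k)$, which means $d_k=u_k+\beta_k(u_k-u_{k-1})$. Then

$$|u_k|\le|d_k|+\tfrac12|u_{k-1}|,\qquad|u_{k+1}-u_k|\le|d_{k+1}-d_k|+\tfrac12|u_k-u_{k-1}|.$$

By (16), $u_k=O(\lambda(k)k^{-3/2})$ and $u_{k+1}-u_k=O(\lambda(k)k^{-2})$.

Put $\pi_k=d_k-\nabla_\xi f(\hat w_k,d_k)$. This sequence is independent of $G$. It is $O(1/k)$, because $\nabla_\xi f=c_0(2d_k+\eta T(\hat w_k))$ for $k>K$. Choose

$$\theta_{k+1,l}=\frac{u_{k+1,l}}{G+\pi_{k,l}}.$$

For large $G$, and with $C$ independent of $G$, we have for all $k\ge1$

$$|\theta_{k,l}|\le\frac CG\lambda(k)k^{-3/2},\qquad|\theta_{k+1,l}-\theta_{k,l}|\le\frac CG\lambda(k)k^{-2}.$$

A sufficiently large $G$ therefore gives positive entries and both required bounds on $W(k)$.

We show by induction that Algorithm 1 generates $v_k^\sigma=(w_k,\sigma u_k)$ and $y_k^\sigma=(\hat w_k,\sigma d_k)$. By (18), the gradient step gives $x_{k+1}^\sigma=(w_{k+1},\sigma(G\mathbf1+\pi_k))$. Averaging turns this into $(w_{k+1},\sigma u_{k+1})$, and extrapolation gives the stated $y_{k+1}^\sigma$.

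Every agent's $z$ coordinate is thus eventually $\zeta\sin\Lambda(k)$, which does not converge. By Jensen's inequality,

$$\mathcal F(v_k^\sigma)\ge4f(w_k,0)=\mathcal F(\bar v_k)=4c_0U(w_k)\asymp\lambda(k)^2/k^2.$$

Finally, $\|v_{k+1}^\sigma-v_k^\sigma\|\ge|a(k+1)-a(k)|\asymp R(k)\omega(k)\asymp\lambda(k)/k$. $\blacksquare$

Theorems 3 and 4 match exactly.

**Corollary 5** *Let $\epsilon$ and $\delta$ be regularly varying, with $\epsilon(t)\to0$. Consider all problems, in all dimensions and with any number of agents, that satisfy Assumptions 1–3 and*

$$\|W(k)-J\|\le\epsilon(k),\qquad\|W(k+1)-W(k)\|\le\delta(k).$$

*The four conclusions of Theorem 3 hold for all of them if and only if*

$$\sum_{k\ge1}\min\{k^2\epsilon(k)^2,\ k^3\delta(k)^2\}<\infty.\tag{19}$$

*If (19) fails, the iterates can fail to converge. For $\epsilon(k)=k^{-p}$ with $p>0$ and $\delta(k)=k^{-r}$, each conclusion separately holds throughout the class if and only if $p>3/2$ or $r>2$.*

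**Proof.** Put $c_j=\min\{8^j\epsilon(2^j)^2,16^j\delta(2^j)^2\}$. By regular variation, (19) is equivalent to $\sum c_j<\infty$.

Suppose that this sum is finite. Call $j$ *slow* if the second entry attains the minimum. On slow blocks $I_j$, set $B_k=W(k)-J$ and $A_k=0$; on the other blocks, do the reverse. Then $B_k\to0$ and $\sum_{k\in I_j}k^2\|A_k\|^2=O(c_j)$.

Increments between indices in slow blocks contribute $O(\sqrt{c_j})$ to $V_j$. If exactly one of $j$ and $j+1$ is slow, the boundary increment contributes $O(2^j\epsilon(2^j))=O(\sqrt{c_j}+\sqrt{c_{j+1}})$. So Assumption 4 holds and Theorem 3 applies.

Suppose instead that $\sum c_j=\infty$. The function $\lambda(t)=\min\{1,t^{3/2}\epsilon(t),t^2\delta(t)\}$ is regularly varying with index at most zero. Since $\sum\min\{1,c_j\}=\infty$, we have $\sum\lambda(k)^2/k=\infty$, which forces index zero. Theorem 4 now applies. For $p\le3/2$ and $r\le2$, it applies with $\lambda\equiv1$. $\blacksquare$

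The criterion has a direct meaning on sparse graphs, where $W(k)$ is produced by repeated gossip.

**Corollary 6** *Let $\gamma\in(0,1)$ and $c>0$. Suppose that iteration $k$ uses $t_k=1+\lfloor c\log k/\log(1/\gamma)\rfloor$ gossip rounds.*

1. *Fix any symmetric doubly stochastic $W$ with $\|W-J\|=\gamma$, and use it in every round. The four conclusions hold for all costs satisfying Assumptions 1–2 if and only if $c>1$.*
2. *Allow each round to use any doubly stochastic matrix within distance $\gamma$ of $J$. The four conclusions hold for all such networks and costs if and only if $c>3/2$.*

**Proof.** Note that $\gamma k^{-c}\le\gamma^{t_k}\le k^{-c}$.

*Part 1.* Take $A_k=0$. Since $\|W^{t+1}-W^t\|\le2\gamma^t$ and $t_k$ is nondecreasing,

$$V_j\le\frac{2^{j+1}\gamma^{t_{2^j}}}{1-\gamma}=O(2^{(1-c)j}).$$

Theorem 3 therefore applies when $c>1$.

Conversely, let $z\perp\mathbf1$ be an eigenvector of $W$ with eigenvalue $\pm\gamma$, and let $f_i(x)=\frac L2(x-z_i)^2$ on $\mathbb R$. Then $v_k=\theta_kz$, where

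$$\theta_{k+1}=(\pm\gamma)^{t_{k+1}}\big[sL+(1-sL)\big(\theta_k+\beta_k(\theta_k-\theta_{k-1})\big)\big].$$

As $\gamma^{t_k}\to0$, we get $\theta_k\to0$, and then $|\theta_k|\asymp k^{-c}$. Any agent with $z_i\ne0$ has objective error $\asymp k^{-2c}$. So conclusion 2 fails for $c\le1$.

*Part 2.* For $c>3/2$, take $B_k=0$. For $c\le3/2$, use Theorem 4 with $\lambda\equiv\gamma/4$ and factor its matrices as

$$W(k)=\big(J+\gamma(I-J)\big)^{t_k-1}\big(J+\gamma^{1-t_k}(W(k)-J)\big).$$

The last factor is within $\gamma/4$ of $J$, so its entries are positive. All $t_k$ factors are thus admissible. $\blacksquare$

## 6. Conclusion

DAG keeps its four guarantees when the network is either close enough to exact averaging or changes slowly enough. For regularly varying bounds, condition (19) is exact. On a fixed symmetric gossip matrix, the leading constant in the number of rounds is $1$, compared with $3/2$ for arbitrarily varying matrices and $4$ in the schedule of D-NC [7].

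The necessity of (19) is a worst-case statement over a class of networks, and the counterexample designs the weights together with the costs. We do not know whether Assumption 4 is necessary for each individual network. The results are asymptotic, and they do not cover $\alpha=3$ or give a sharp condition for independent random weights.
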